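# Phase Locking as a Neural Model of Stimulus Sampling: No Spurious States in Lightly Loaded Hebbian Oscillator Networks with Random Phase Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pattern model of stimulus-response theory, a learner samples exactly one of $m$ stimulus patterns on each trial, independently and with equal probabilities. The oscillator model of Suppes, de Barros and Oas assumes this. We derive it from Kuramoto's equations. Let $N$ identical, noise-free phase oscillators store $m$ independent, uniformly random phase patterns by Hebb's rule, with nearly equal weights. We prove that if $N\ge Cm^3\log^2m$, then with high probability the network has exactly $m$ stable phase-locked states up to rotation, one near each pattern, and almost every initial condition converges to one of them. Thus, unlike Hopfield's network, it has no spurious memories. With equal weights and a cyclically symmetrized code on $m$ times as many oscillators, independent phase resets select each pattern with probability exactly $1/m$. The proof rests on an inequality for planar random walks with arbitrary step lengths.

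## 1. Introduction

Suppes, de Barros and Oas (2012) proposed that the computations behind stimulus-response (SR) learning are carried out by phase oscillators with excitatory and inhibitory Hebbian couplings. Their model selects a response and changes its conditioning by phase locking. It does not select a stimulus. One stimulus oscillator is switched on from outside, with the probabilities that SR theory requires, and the authors note that a complete theory would have to account for this step.

It is natural to ask whether their own ingredients are enough. One stores all the patterns in a single population by the same learning rule, resets the phases at random, and lets the population lock. The difficulty is a familiar one. In Hopfield's network, Hebb's rule creates stable blends of patterns as soon as three are stored (Amit et al., 1985; Gayrard, 2025). A network that settles in a blend has not sampled a single pattern.

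We show that for random phase codes and nearly equal weights this does not happen. The result covers every equilibrium of the finite network, and it allows $m$ to grow almost like $N^{1/3}$. The networks in question go back to Noest (1988) and Cook (1989). The closest earlier result known to us is that of Nicoletti et al. (2025), who studied a related vector-spin model by the methods of statistical physics. They found symmetric blends to be unstable at low load, and checked asymmetric blends numerically. We know of no earlier proof that all spurious states are absent, even for a fixed general $m$.

Section 2 recalls the sampling axioms, and Section 3 outlines the model. Section 4 gives the equations and theorems, and Section 5 compares them with earlier models. The proofs are in Appendix A.

## 2. Stimulus-Response Theory

In the pattern model (Estes, 1959; Suppes and Atkinson, 1960), a trial consists of sampling, response, reinforcement and a possible change of conditioning. We are concerned with the first of these. With the labels of Suppes et al. (2012), it is governed by three postulates.

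**S1.** A trial activates one stimulus pattern and no more.

**S2.** The chance of activating a given pattern does not depend on the trial number or on earlier trials.

**A1.** Each of the $m$ patterns has chance $1/m$.

In a network with fixed couplings, S2 follows from independent resets, and A1 can follow from symmetry. Axiom S1 is the substantial one. It says that, apart from a null set of initial conditions, the stored patterns are the only possible outcomes of the dynamics.

## 3. Model Overview

The model has four steps.

1. Each stimulus is coded by a pattern of phases across the same $N$ oscillators.
2. During familiarization, a strong external signal imposes the patterns in turn, and the couplings follow the Hebbian rule. The couplings are then held fixed.
3. At the start of a trial, all phases are reset at random.
4. The phases evolve by Kuramoto's equations. The pattern to which they lock is the sampled stimulus.

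There is no separate mechanism for choosing a winner. The patterns compete only because they share the same oscillators.

## 4. Oscillator Model for Stimulus Sampling

A *code* is an array $\xi_j^\mu$ of complex numbers of modulus one, with $1\le j\le N$ and $1\le\mu\le m$. The column $\xi^\mu$ is pattern $\mu$, and $\xi_j$ denotes row $j$. We write $\langle\cdot\rangle$ for the average over $j$, and $x\cdot\xi_j=\sum_\mu x_\mu\xi_j^\mu$ for $x\in\mathbb C^m$. The phases obey

$$\frac{d\varphi_j}{dt}=\omega_0-\sum_l\left[k^E_{jl}\sin(\varphi_j-\varphi_l)+k^I_{jl}\cos(\varphi_j-\varphi_l)\right].\tag{1}$$

### 4.1 Learning the couplings

Put $k_{jl}=k^E_{jl}-ik^I_{jl}$. The Hebbian rule is

$$\frac{dk_{jl}}{dt}=\epsilon\left[\alpha e^{i(\varphi_j-\varphi_l)}-k_{jl}\right].$$

This is the rule of Suppes et al. (2012), except for a sign in the equation for $k^I$. Their sign stores the conjugate patterns, which makes no difference below.

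Start from zero couplings, and impose the $m$ patterns in turn for a time $\Delta t$ each, over any number of complete rounds. The result is

$$k_{jl}=\frac1N\sum_{\mu=1}^m w_\mu\,\xi_j^\mu\,\overline{\xi_l^\mu},\qquad w_\mu>0,\tag{2}$$

with $\max w_\mu/\min w_\mu=e^{\epsilon(m-1)\Delta t}$. Slow learning therefore gives nearly equal weights.

### 4.2 Phase-locked states and sampling

Let $z_j=e^{i(\varphi_j-\omega_0t)}$. We identify equilibria $z$ that differ by a common rotation. An equilibrium is *weakly stable* if its linearization has no positive eigenvalue. Every Lyapunov stable equilibrium is weakly stable.

**Theorem 1.** *There are absolute constants $\delta_0,C_0>0$, and for each $\delta\in(0,\delta_0]$ a constant $C_\delta$, with the following property. Let $m\ge2$ and $N\ge C_\delta m^3\log^2m$, and let the $\xi_j^\mu$ be independent and uniform on the unit circle. With probability at least $1-\exp\{-N/(C_\delta m^2\log m)\}$, the network (1)–(2) satisfies the following for all weights with $\max w_\mu\le(1+\delta)\min w_\mu$.*

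*(i) It has exactly $m$ weakly stable equilibria $z^1,\dots,z^m$. Each is exponentially stable modulo rotation and, suitably rotated, satisfies*

$$\max_j|z_j^\mu-\xi_j^\mu|\le C_0\,\delta/\sqrt m.$$

*(ii) From Lebesgue-almost every initial condition, $z(t)$ converges to a rotation of one of them.*

The collective signals $\langle\overline{\xi^\nu}e^{i\varphi(t)}\rangle$ can then serve as the stimulus oscillators of Suppes et al. (2012). In the state $z^\mu$, signal $\mu$ has amplitude $1-O(\delta)$ and all others have amplitude $O(\delta)$.

To obtain A1 exactly, take a code with $n$ rows and list each row together with all its cyclic shifts. We call the result, which has $N=mn$ rows, its *cyclic extension*.

**Theorem 2.** *Let $m\ge2$, $0<\delta\le\delta_0$ and $n\ge C_\delta m^3\log^2m$. Take the cyclic extension of a random code with $n$ rows, and use equal weights. With probability at least $1-\exp\{-n/(C_\delta m^2\log m)\}$, the resulting network satisfies (i) and (ii) of Theorem 1 and has the following property.*

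*If on every trial the phases are reset independently from a common density, then the patterns to which the network converges on successive trials are independent and uniformly distributed. That is, S1, S2 and A1 hold exactly.*

The Gaussian reset of Suppes et al. (2012) is one admissible choice.

### 4.3 Why blends are unstable

Let $\zeta_1,\dots,\zeta_m$ be independent and uniform on the unit circle. In a blend with amplitudes $a_\mu$, the field on a typical oscillator is distributed like the endpoint $\sum a_\mu\zeta_\mu$ of a planar random walk. Its stability is governed by the Bessel integrals

$$D_\mu=\int_0^\infty J_2(a_\mu r)\prod_{\nu\ne\mu}J_0(a_\nu r)\,e^{-\tau r}\,dr,\tag{3}$$

where $\tau>0$ is a small smoothing parameter.

**Theorem 3.** *There are absolute constants $p_*,\varepsilon_*\in(0,1)$ with the following property. Let $a_1\ge\dots\ge a_m\ge0$ and $p_\mu=a_\mu^2$, with $\sum p_\mu=1$.*

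*(a) If $p_1\le p_*$, then $D_\mu\le p_\mu/2$ for every $\mu$.*

*(b) If $\mu\ge2$, $\tau\le\varepsilon_*$ and $\sum_{\nu>\mu}p_\nu\le\varepsilon_*$, then $D_\mu\le0.883\,p_1$.*

Informally, Theorem 3 is used as follows. For equal weights and large $N$, equilibrium forces all patterns present in a blend to have the same $D_\mu$. Stability forces $D_1\ge(\sqrt\pi/2)p_1$, where $\sqrt\pi/2=0.886\ldots$ The *weakest* pattern in the blend then contradicts (b). Section A.4 makes this precise.

## 5. Comparison with Earlier Models

**Binary codes.** Gayrard (2025) constructs, for every fixed odd $r$, on the order of $m^r$ stable blends in Hopfield's network at low load. For oscillators storing binary patterns, Nishikawa et al. (2004) add a second harmonic to the coupling in order to stabilize the patterns. Theorem 1 uses only first harmonics, but it uses both kinds of coupling in (1).

**Designed networks.** Guo et al. (2025) and Ogranovich et al. (2026) obtain Kuramoto networks with exponentially many stable states and no spurious ones. Their stable configurations are fixed by a honeycomb graph. Ours are far fewer, but they are random patterns that the network has learned.

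**Vector spins.** For two-dimensional spins, the zero-temperature reduced energy of Nicoletti et al. (2025) involves the same function $\mathbb E|\sum a_\mu\zeta_\mu|$ as ours. The instability they observed is a narrow one. For $S=\zeta_1+\zeta_2+\zeta_3$, stability would require

$$3\,\mathbb E|S|^{-1}/\mathbb E|S|\le5/3,$$

while the left side is $1.708\ldots$ (see Borwein et al., 2011, for these moments). This is why our estimates carry explicit constants.

**Methods.** The reduction to overlaps is standard (Amit et al., 1985), and the Bessel representation of planar walks is due to Kluyver (1906). Our use of Hölder's inequality follows Ball (1986) and its application to such walks by König and Kwapień (2001).

## 6. Conclusions and Final Remarks

The mechanism that Suppes et al. (2012) used for responding and conditioning also produces stimulus sampling. Under the hypotheses of Theorem 1, a Hebbian population locks to one familiar pattern and has no stable blend. Under those of Theorem 2, it reproduces the sampling process of the pattern model exactly.

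We have assumed identical natural frequencies, no noise after the reset, and nearly equal weights. We do not know whether widely different weights can stabilize a blend, or whether the exponent $3$ is optimal. The theorems concern the limiting state of a trial, and do not give the distribution of the time needed to reach it.

## Appendix A. Properties of the Oscillator Model

Section A.1 reduces the stability problem to $m$ complex variables. Sections A.2 and A.3 prove Theorem 3. Section A.4 finds all weakly stable states for codes satisfying three regularity conditions, and Section A.5 verifies these for random codes. Section A.6 completes the proofs. All implied constants are absolute.

### A.1 Fixed points

In the rotating frame, (1) is the gradient ascent of $U=\frac12z^*kz$. At an equilibrium the numbers $r_j=\bar z_j(kz)_j$ are real. The Hessian of $U/N$ in a direction $\eta\in\mathbb R^N$ is

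$$-\langle r\eta^2\rangle+\sum_\mu w_\mu\left|\langle\overline{\xi^\mu}z\eta\rangle\right|^2.\tag{A.1}$$

If the equilibrium is weakly stable, testing with coordinate vectors gives $r_j\ge k_{jj}>0$.

Put $c_\mu=w_\mu\langle\overline{\xi^\mu}z\rangle$, so that $(kz)_j=c\cdot\xi_j$. Define

$$\|e\|_w^2=\sum_\mu\frac{|e_\mu|^2}{w_\mu},\qquad\Psi(c)=\langle|c\cdot\xi|\rangle-\tfrac12\|c\|_w^2.$$

Equilibria with all $r_j>0$ correspond one-to-one to critical points of $\Psi$ with all $c\cdot\xi_j\neq0$. The correspondence is $r_j=|c\cdot\xi_j|$ and $z_j=c\cdot\xi_j/r_j$. The Hessian of $\Psi$ is $A(e)-\|e\|_w^2$, where

$$A(e)=\left\langle[\operatorname{Im}(\bar z\;e\cdot\xi)]^2/r\right\rangle.$$

**Lemma 1.** *At corresponding points, the Hessians of $U$ and $\Psi$ have the same number of positive eigenvalues and the same nullity. At a weakly stable equilibrium, for every $\mu$,*

$$\langle1/r\rangle\le\frac{2-q_\mu}{w_\mu},\qquad q_\mu=\frac{|c_\mu|^2}{w_\mu\|c\|_w^2}.\tag{A.2}$$

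*Proof.* Define the real-linear map $Le=\operatorname{Im}(\bar z\,e\cdot\xi)/\sqrt r$ from $(\mathbb C^m,\|\cdot\|_w)$ to $\mathbb R^N$ with the averaged inner product. For $y=\sqrt r\,\eta$, its adjoint is $(L^*y)_\mu=iw_\mu\langle\overline{\xi^\mu}z\eta\rangle$. So (A.1) is the quadratic form of $LL^*-I$, while the Hessian of $\Psi$ is that of $L^*L-I$. This proves the first claim.

Weak stability therefore gives $A(e)\le\|e\|_w^2$. Since $Lc=0$, it even gives $A(e)\le\min_{s\in\mathbb R}\|e+sc\|_w^2$. Let $e$ be the $\mu$th coordinate vector multiplied by the phase of $c_\mu$ (any phase if $c_\mu=0$). Then $A(e)\le(1-q_\mu)/w_\mu$ and $A(ie)\le1/w_\mu$. Finally, $A(e)+A(ie)=\langle1/r\rangle$. ∎

### A.2 Two integral estimates

For $b>0$, let $f_b$ be the density of $\operatorname{Re}(\zeta_1+b\zeta_2)$. For $0<\beta\le1$, put

$$W_\beta(b)=\int_{-\pi/2}^{\pi/2}\cos2t\;f_b(\beta\sin t)\,dt.$$

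**Lemma 2.** $W_\beta(b)\le\min\{0.165,\ 0.054\,(4-b^2)_+\}$.

*Proof.* Let $d=|1-b|$. The variable $|\zeta_1+b\zeta_2|^2$ is distributed as $d^2+4b\sin^2\theta$, with $\theta$ uniform on $[0,\pi/2]$. Conditioning on it gives

$$f_b(u)=\frac1{\pi^2\sqrt b}\,Q\!\left(\frac{u^2-d^2}{4b}\right),\qquad Q(y)=\int_{\substack{0<\theta<\pi/2\\ \sin^2\theta>y}}\frac{d\theta}{\sqrt{\sin^2\theta-y}}.$$

Let $\mathrm K(\lambda)$ and $\mathrm E(\lambda)$ be the complete elliptic integrals with parameter $\lambda$. For $0<y<1$ we have $Q(y)=\mathrm K(1-y)$. For $y<0$ we have $Q(y)=\sqrt\lambda\,\mathrm K(\lambda)$, with $\lambda=1/(1-y)$.

The weight $\cos2t$ decreases in $|t|$ and has integral zero. So it has nonpositive integral against every nondecreasing function of $|t|$. Since $f_b$ increases on $[0,d)$, we get $W_\beta(b)\le0$ when $d\ge\beta$. Assume from now on that $d<\beta$, and hence $b<2$.

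*The range $b\ge0.27$.* Here $d^2\le2b$, so the argument of $Q$ lies in $[-\frac12,1)$. We claim that

$$R(y)=Q(y)+\tfrac12\log|y|$$

is nondecreasing on this interval. Both one-sided limits at $0$ equal $\log4$. For $y>0$,

$$-2yQ'(y)=\int_0^{\pi/2}\frac{\cos^2\theta\,d\theta}{\sqrt{1-(1-y)\sin^2\theta}}\le\int_0^{\pi/2}\cos\theta\,d\theta=1,$$

so $R'\ge0$. For $y<0$ we have $2|y|R'(y)=\sqrt\lambda\,\mathrm E(\lambda)-1$, with $\frac23\le\lambda<1$. The function $\mathrm E(\lambda)-\lambda^{-1/2}$ is concave and vanishes at $1$. It is positive at $\frac23$, because

$$\mathrm E(\tfrac23)\ge\tfrac\pi4(1+3^{-1/2})>1.238>\sqrt{3/2}.$$

This proves the claim, so $R$ makes a nonpositive contribution to $W_\beta(b)$.

For the logarithmic term, put $\cos2t_*=1-2d^2/\beta^2$ and use the Fourier series

$$\log|\cos2t-\cos2t_*|=-\log2-2\sum_{n\ge1}\frac{\cos2nt\,\cos2nt_*}n.$$

We obtain

$$W_\beta(b)\le\frac{1-2d^2/\beta^2}{2\pi\sqrt b}\le\frac{1-2d^2}{2\pi\sqrt b}.\tag{A.3}$$

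The right side is largest at $b=1-(4-\sqrt{10})/6$, where it is less than $0.165$. This gives both bounds for $b\le0.97$, since there $0.054(4-b^2)>0.165$.

For $b\ge1.71$ the right side of (A.3) is negative. For $0.97\le b\le1.71$, write $b=1+s$. The second derivative of $\sqrt b\,(4-b^2)$ is at least $-5.4$ on this interval, so

$$2\pi(0.054)\sqrt b\,(4-b^2)\ge0.339\,(3-0.5s-2.7s^2)\ge1-2s^2.$$

The last step holds because $0.017-0.1695s+1.0847s^2$ has negative discriminant.

*The range $b<0.27$.* By Gauss's formula for $\mathrm K$, the quantity $1/(\pi f_b(u))$ is the arithmetic-geometric mean of

- $\sqrt{(1+b)^2-u^2}$ and $\sqrt{d^2-u^2}$, if $|u|<d$;
- $2\sqrt b$ and $\sqrt{u^2-d^2}$, if $d<|u|\le1$.

In both cases the arithmetic mean is at most $1$. Hence $f_b\ge1/\pi$ on $[-1,1]$. For $|u|\le1/\sqrt2$, the geometric mean gives

$$\pi f_b(u)\le\left[(1+b^2-u^2)^2-4b^2\right]^{-1/4}.$$

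The right side increases with $b$ and $|u|$. At $b=0.27$ it is below $1.27$ for $u=\frac12$, and below $2.29$ for $u=1/\sqrt2$.

Subtract $1/\pi$ from $f_b$, discard the range $|t|>\pi/4$, and split the rest at $|t|=\pi/6$. This gives

$$\pi W_\beta(b)\le\tfrac{\sqrt3}2(0.27)+\left(1-\tfrac{\sqrt3}2\right)(1.29)<0.41.$$

So $W_\beta(b)<0.165$, which again gives both bounds. ∎

**Lemma 3.** *For $P\ge4$ and $0<u\le1$,*

$$\int_0^\infty|J_2(ut)|\,|J_0(t)|^P\,dt\le0.86\,(P+1)^{-3/2}.$$

*Proof.* Let $t_0=2.4048\ldots$ be the first zero of $J_0$. On $[0,t_0]$ we have $0\le J_0(t)\le(1-t^2/8)^2$ and $|J_2(ut)|\le t^2/8$. This interval contributes at most

$$\int_0^{\sqrt8}\frac{t^2}8\left(1-\frac{t^2}8\right)^{2P}dt=\sqrt{\frac\pi2}\,\frac{\Gamma(2P+1)}{\Gamma(2P+\frac52)}\le\frac{\sqrt{\pi/2}}{(2P+1)\sqrt{2P+\frac32}},$$

where the last step uses the log-convexity of $\Gamma$.

For the rest we use the modulus and phase of $J_0$ (Watson, 1944, §13.74; Olver et al., 2010, §10.18). One has $J_0=M\cos\vartheta$, where

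$$M^2\le\frac2{\pi t},\qquad M^2\vartheta'=\frac2{\pi t},\qquad\vartheta(t_0)=\frac\pi2,\qquad\vartheta(t)-t\to-\frac\pi4.$$

Hence $\vartheta'\ge1$ and $t\ge\vartheta+\pi/4$. It follows that

$$\int_{t_0}^\infty J_0^4\,dt\le\frac4{\pi^2}\int_0^\infty\frac{\sin^4y}{(y+3\pi/4)^2}\,dy\le\frac4{\pi^2}\cdot\frac38\cdot\frac4{3\pi}=\frac2{\pi^3}.$$

For the second inequality, write $\sin^4y=\frac38+H''(y)$, with

$$H(y)=-\tfrac14\sin^2y+\tfrac1{16}\sin^2y\cos^2y\le0,$$

and integrate by parts twice against the convex weight.

We have $|J_2|<0.49$ everywhere, and $|J_0|<0.52$ beyond $t_0$. So $[t_0,\infty)$ contributes at most $0.49\,(2/\pi^3)\,(0.52)^{P-4}$.

After multiplication by $(P+1)^{3/2}$, both contributions decrease on $P\ge4$. At $P=4$ they are less than $0.506$ and $0.354$. ∎

### A.3 Proof of Theorem 3

Coordinates with $a_\nu=0$ have $D_\nu=0$ and can be omitted.

*Part (a).* Let $s=1-p_\mu$. Use $|J_2(y)|\le y^2/8$, and apply Hölder's inequality with exponents $s/p_\nu$. This gives

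$$D_\mu\le\frac{p_\mu}{8s^{3/2}}\sup_{P\ge s/p_1}P^{3/2}\int_0^\infty t^2|J_0(t)|^P\,dt.$$

By Laplace's method, the expression under the supremum tends to $2\sqrt\pi$ as $P\to\infty$. Since $2\sqrt\pi/8<\frac12$, part (a) holds for small $p_*$.

*Part (b).* Divide the amplitudes and $\tau$ by $a_1$. Until the end of this section, $a_\nu$ and $\tau$ denote the rescaled values, so $a_1=1$. Let $D$ be the rescaled integral (3), and put

$$\beta=a_\mu,\qquad v=\sum_{\nu\le\mu}a_\nu^2.$$

It suffices to prove

$$D\le0.88\,v^{-3/2}.\tag{A.4}$$

Indeed, undoing the scaling then gives $D_\mu\le0.88(1-\varepsilon_*)^{-3/2}p_1$. This is at most $0.883p_1$ if $\varepsilon_*\le0.002$.

Let $T$ be an independent planar Cauchy vector with characteristic function $e^{-\tau|r|}$, and put $Y=T+\sum_{\nu\ne1,\mu}a_\nu\zeta_\nu$. The factor multiplying $J_2$ in (3) is the characteristic function of $\operatorname{Re}(\zeta_1+Y)$. It is integrable, so this variable has a bounded density, equal almost everywhere to $\mathbb Ef_{|Y|}$. Fourier inversion and the identity

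$$J_2(y)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos2t\,\cos(y\sin t)\,dt$$

give

$$D=\mathbb E\,W_\beta(|Y|).\tag{A.5}$$

**Case 1: $v\le3.05$.** Lemma 2 gives $D\le0.165$, and $0.165\,(3.05)^{3/2}<0.88$.

In the remaining cases $v>3.05$, so $\mu\ge4$.

**Case 2: $\mu=4$.** Here $v\le4$, and the original $p_1$ is at least $\frac15$. Hence $Y-a_2\zeta_2-a_3\zeta_3$ tends to zero in probability as $\varepsilon_*\to0$, uniformly in the data.

The function $(4-b^2)_+$ is bounded and Lipschitz. Also $|a_2\zeta_2+a_3\zeta_3|\le2$ and $a_2^2+a_3^2\ge\frac23(v-1)$. By (A.5) and Lemma 2,

$$D\le0.054\,(4-a_2^2-a_3^2)+o(1)\le0.018\,(14-2v)+o(1)\le0.864\,v^{-3/2}+o(1).$$

The last step holds because $v^{3/2}(14-2v)$ increases up to $v=4$. This proves (A.4) for small $\varepsilon_*$.

**Case 3: $\mu\ge5$.** Put $s=v-\beta^2$. In (3), bound the exponential and the factors with $\nu>\mu$ by one. Suppose that $P_\nu\ge4$ and $\sum_{\nu<\mu}1/P_\nu=1$. Since $\beta\le a_\nu$ for $\nu<\mu$, Hölder's inequality and Lemma 3 give

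$$D\le0.86\prod_{\nu<\mu}\left[a_\nu^{-1}(P_\nu+1)^{-3/2}\right]^{1/P_\nu}.\tag{A.6}$$

If $s\ge4$, take $P_\nu=s/a_\nu^2$. Each bracket then equals

$$a_\nu^2(s+a_\nu^2)^{-3/2}\le(s+1)^{-3/2}\le v^{-3/2},$$

and (A.4) follows.

If $s<4$, choose $y\in[\beta^2,1)$ with

$$\sum_{\nu<\mu}\min(1,a_\nu^2/y)=4.$$

This is possible because the sum is $\mu-1\ge4$ at $y=\beta^2$, and is $s<4$ at $y=1$. Take $P_\nu=4\max(1,y/a_\nu^2)$. Since $\sqrt P(P+1)^{-3/2}$ decreases for $P\ge4$, each bracket in (A.6) is at most $5^{-3/2}\max(a_\nu^2,y)^{-1/2}$.

Put $y_i=\max(a_i^2,y)$ for $i\le4$. At most four of the $a_\nu^2$ exceed $y$, and the choice of $y$ gives

$$D\le0.86\cdot5^{-3/2}(y_1y_2y_3y_4)^{-1/8},\qquad y_1+y_2+y_3+y_4=s.$$

We have $1=y_1\ge y_2\ge y_3\ge y_4\ge\beta^2$. Therefore

$$y_2\ge\frac{v-1}4,\qquad y_3\ge\frac{v-2}3,\qquad y_4\ge\frac{v-3}2,$$

and so

$$v^{3/2}D\le0.86\cdot5^{-3/2}F(v),\qquad F(v)=v^{3/2}\left[\frac{24}{(v-1)(v-2)(v-3)}\right]^{1/8}.$$

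Here $3.05<v<5$. The function $\log F$ is convex in $\log v$, and $F(3.05)<10.5<5^{3/2}=F(5)$. Thus $F(v)\le5^{3/2}$, and (A.4) follows. ∎

### A.4 Stability of fixed points

Put

$$\tau=\frac{\delta^2}{m^2},\qquad\sigma(s)=\frac s{\tau+\sqrt{\tau^2+|s|^2}}\quad(s\in\mathbb C).$$

For a unit vector $x\in\mathbb C^m$, write

$$S=x\cdot\zeta,\qquad a_\mu=|x_\mu|,\qquad p_\mu=a_\mu^2,\qquad\kappa=\sum_\mu p_\mu^2\ge\frac1m,\qquad G=\mathbb E(\tau^2+|S|^2)^{-1/2}.$$

Call a code *$\delta$-regular* if it satisfies the following conditions.

**(R1)** $|\langle\overline{\xi^\mu}\xi^\nu\rangle|\le\delta/m$ and $|\langle(\overline{\xi^\mu})^2\xi^\nu\xi^\lambda\rangle|\le\delta/m$ whenever $\nu,\lambda\ne\mu$.

**(R2)** $\|\langle\bar\xi\,\sigma(x\cdot\xi)\rangle-\mathbb E[\bar\zeta\,\sigma(S)]\|\le\delta/m$ for every unit vector $x$.

**(R3)** $\langle(\tau^2+|x\cdot\xi|^2)^{-1/2}\rangle\ge G-\delta\kappa$ for every unit vector $x$.

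By (R1), the Gram matrix of the patterns has norm at most $1+\delta$. Hence

$$\|\langle\bar\xi f\rangle\|^2\le(1+\delta)\langle|f|^2\rangle\qquad(f\in\mathbb C^N).\tag{A.7}$$

**Proposition 4.** *If $\delta$ is below an absolute constant, the code is $\delta$-regular and $\max w_\mu\le(1+\delta)\min w_\mu$, then part (i) of Theorem 1 holds.*

*Proof.* **Step 1: expectations.** We use $\mathbb EJ_0(|S|r)=\prod_\nu J_0(a_\nu r)$ and the standard Laplace transforms of $J_0(r)$ and $J_1(r)/r$. The first transform gives

$$G=\int_0^\infty\prod_\nu J_0(a_\nu r)\,e^{-\tau r}dr.$$

The second shows that $\sigma$ is the gradient of $s\mapsto\int_0^\infty(1-J_0(|s|r))e^{-\tau r}r^{-2}dr$. Taking the expectation at $s=S$ and differentiating in $x_\mu$ gives

$$\mathbb E[\bar\zeta_\mu\sigma(S)]=g_\mu x_\mu,\qquad g_\mu=\int_0^\infty\frac{J_1(a_\mu r)}{a_\mu r}\prod_{\nu\ne\mu}J_0(a_\nu r)\,e^{-\tau r}dr.$$

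The quotient is read as $\frac12$ when $a_\mu=0$. Since $J_2(y)=2J_1(y)/y-J_0(y)$,

$$D_\mu=2g_\mu-G.\tag{A.8}$$

Sawa (1985) proved that $\mathbb E|x\cdot\zeta|\ge\sqrt\pi/2$ for every unit vector $x$. Consequently,

$$\sum_\mu p_\mu g_\mu=\mathbb E\left(\sqrt{\tau^2+|S|^2}-\tau\right)\ge\frac{\sqrt\pi}2-\tau.\tag{A.9}$$

**Step 2: consequences of weak stability.** Take a weakly stable equilibrium, and put $x=c/\|c\|$ and $\gamma_\mu=\|c\|/w_\mu$. Relabel the patterns so that $p_1\ge\dots\ge p_m$. By (A.7), $\gamma_\mu\le2$. The definition of $c$ and (A.2) become

$$\langle\overline{\xi^\mu}z\rangle=\gamma_\mu x_\mu,\qquad\langle|x\cdot\xi|^{-1}\rangle\le(2-q_\mu)\gamma_\mu\le4.\tag{A.10}$$

We have $|z_j-\sigma(x\cdot\xi_j)|\le\min(1,2\tau/|x\cdot\xi_j|)$. So the mean square of this difference is at most $8\tau$. Together with (A.7) and (R2), this gives

$$\left(\sum_\mu p_\mu(\gamma_\mu-g_\mu)^2\right)^{1/2}\le4\sqrt\tau+\frac\delta m=\frac{5\delta}m.\tag{A.11}$$

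The $\gamma_\mu$ differ from one another by $O(\delta)$. By (A.9) and (A.11), they are all at least $\sqrt\pi/2-O(\delta)$. Also $q_\mu=p_\mu(1+O(\delta))$. Combining (A.10) with (R3), we get for every $\mu$

$$G\le2\gamma_\mu-\left(\frac{\sqrt\pi}2-O(\delta)\right)p_\mu+\delta\kappa.\tag{A.12}$$

**Step 3: diffuse blends.** Average (A.12) with weights $p_\mu$. Using (A.8), (A.11) and $\kappa\ge1/m$, we find

$$\sum_\mu p_\mu D_\mu\ge\left(\frac{\sqrt\pi}2-O(\delta)\right)\kappa.$$

If $p_1\le p_*$, Theorem 3(a) bounds the left side by $\kappa/2$. For small $\delta$ this is impossible, so $p_1>p_*$.

**Step 4: all other blends.** Let

$$B=\Big\{\mu\ge2:\sum_{\nu>\mu}p_\nu\le\varepsilon_*\Big\}.$$

This is a nonempty final segment of the indices. Let $\mu\in B$. Use (A.12) for index $1$, then $\gamma_1=\gamma_\mu+O(\delta)$, then (A.8) and Theorem 3(b). This gives

$$2(\gamma_\mu-g_\mu)\ge\frac{\sqrt\pi}2p_1-D_\mu-O(\delta)\ge0.003\,p_*-O(\delta).$$

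For small $\delta$, (A.11) now implies $\sum_{\mu\in B}p_\mu=O(\delta^2/m^2)$.

If $2\notin B$, the definition of $B$ makes this sum exceed $\varepsilon_*$, which is impossible for small $\delta$. Hence $2\in B$, and $1-p_1=O(\delta^2/m^2)$.

Rotate so that $x_1>0$, and let $\mathbf e_1$ be the first coordinate vector. Then $\|x-\mathbf e_1\|=O(\delta/m)$. Since $\|\xi_j\|=\sqrt m$,

$$\max_j|z_j-\xi_j^1|=O(\delta/\sqrt m).\tag{A.13}$$

**Step 5: one state for each pattern.** By (A.13), (A.7) and (R1), the vector $c$ lies in the ball

$$\mathcal B=\left\{c:\ c_1\in\mathbb R,\ \|c-w_1\mathbf e_1\|\le C_1\delta w_1/\sqrt m\right\},$$

for an absolute constant $C_1>8$. The argument that follows applies to the corresponding ball around every pattern.

Throughout $\mathcal B$ we have $|c\cdot\xi_j-w_1\xi_j^1|\le C_1\delta w_1$. Let $e$ have a real first coordinate, and let $e'$ be $e$ with that coordinate set to zero. At the center of $\mathcal B$, (R1) gives

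$$2w_1A(e)=\langle|e'\cdot\xi|^2\rangle-\operatorname{Re}\left\langle(\overline{\xi^1}\,e'\cdot\xi)^2\right\rangle\le(1+2\delta)\|e\|^2.$$

Elsewhere in $\mathcal B$, the value of $A(e)$ differs from this by $O(\delta)\|e\|^2/w_1$. For small $\delta$, the Hessian of $\Psi$ along $\mathcal B$ is therefore at most $-\|e\|^2/(4w_1)$.

By (R1), the gradient of $\Psi$ at the center has norm at most $\delta/\sqrt m$. Since $C_1>8$, the function $\Psi$ is smaller on the boundary of $\mathcal B$ than at the center. So its restriction to $\mathcal B$ has exactly one critical point, a nondegenerate interior maximum.

By rotation invariance, this point is critical in $\mathbb C^m$, and the only zero mode of its Hessian is $ic$. By Lemma 1, the corresponding equilibrium is exponentially stable modulo rotation. Steps 2–4 then apply to it and give (A.13).

We have found $m$ distinct stable states. By Step 4 and uniqueness in each ball, there are no other weakly stable ones. ∎

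### A.5 Random codes

**Proposition 5.** *For $0<\delta\le\frac12$ and $N\ge C_\delta m^3\log^2m$, a random code is $\delta$-regular with probability at least $1-\exp\{-N/(C_\delta m^2\log m)\}$.*

*Proof.* Here $c_\delta>0$ denotes constants depending only on $\delta$. By Hoeffding's inequality, each of the $O(m^3)$ conditions in (R1) fails with probability at most $4e^{-c_\delta N/m^2}$.

For fixed unit vectors $x$ and $e$, the variable $\operatorname{Re}(\overline{e\cdot\zeta}\;\sigma(x\cdot\zeta))$ is bounded by $\sqrt m$ and has second moment at most $1$. By Bernstein's inequality, its empirical mean deviates by more than $\delta/(4m)$ with probability at most $2e^{-c_\delta N/m^2}$.

For (R3) we use the following bound (Maurer, 2003). For independent copies of a nonnegative variable $X$,

$$\mathbb P(\langle X\rangle\le\mathbb EX-t)\le\exp\{-Nt^2/(2\,\mathbb EX^2)\}.$$

Take $X=(\tau^2+|S|^2)^{-1/2}$ and $t=\delta\kappa/2$. There are two cases.

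- If $\max p_\mu\ge\frac1{10}$, then $\kappa\ge\frac1{100}$. Conditioning on all steps but the longest gives $\mathbb P(|S|\le u)\le\sqrt{10}\,u$. Hence $\mathbb EX^2=O(1/\tau)$.
- Otherwise, Fourier inversion and Hölder's inequality bound the planar density of $S$ by $\sup_{P\ge10}P\int_0^\infty t|J_0(t)|^Pdt$, which is finite. Hence $\mathbb EX^2=O(\log(1/\tau))$, while $\kappa\ge1/m$.

In both cases the failure probability is at most $\exp\{-c_\delta N/(m^2\log m)\}$.

All quantities in (R2) and (R3) are Lipschitz in $x$, with constants polynomial in $m/\delta$. It is therefore enough to check the bounds above for $x$ in a net of size $\exp O(m\log(m/\delta))$, and for $e$ in a $\frac12$-net of size $\exp O(m)$. A union bound completes the proof. ∎

### A.6 Convergence and sampling

*Proof of Theorem 1.* Part (i) follows from Propositions 4 and 5.

For part (ii) we use a standard argument. The potential $U$ is analytic on a torus, so every trajectory converges to an equilibrium (Łojasiewicz, 1984). Apply the center-stable manifold theorem to the time-one map at an equilibrium with a positive eigenvalue (Shub, 1987, Theorem III.7). It gives a neighborhood such that all points whose forward orbits stay in it lie in a $C^1$ disc of positive codimension.

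Countably many such neighborhoods cover all equilibria that are not weakly stable. The initial points converging to those equilibria thus lie in countably many preimages of null sets under diffeomorphisms. They form a null set. ∎

*Proof of Theorem 2.* Conditions (R1)–(R3) are preserved when the patterns are permuted. They are also preserved when regular codes are stacked, since the averages are then convex combinations. So the cyclic extension of a $\delta$-regular code is $\delta$-regular. Propositions 4 and 5 and the preceding argument give (i) and (ii).

The reset has a density, so the network almost surely locks to exactly one pattern. This is S1. The couplings are fixed and the resets are independent and identically distributed, which gives S2.

Finally, cyclically permute the $m$ oscillators that come from each original row. This permutes the patterns cyclically. With equal weights it preserves the couplings (2), and it also preserves the law of the reset. It therefore permutes the $m$ basins of attraction cyclically without changing their probabilities. Each has probability $1/m$, which is A1. ∎
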